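# A trichotomy for linear-shaped partition problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify vector partition problems with linear objectives in which the part sizes obey arbitrary bounds and two-sided linear constraints, the constraint matrix being drawn from a fixed hereditary class of integer matrices with bounded entries. Two rank parameters of the class determine which of three cases holds. The problem is solvable in polynomial time; or it is at least as hard as weighted exact bipartite matching, but solvable in randomized polynomial time for unary data; or it is NP-hard. The first case properly contains a theorem of Hwang, Onn and Rothblum. The third answers their two questions on convex shape sets in the negative, unless P = NP.

## 1. Shaped partition problems with linear quotas

In a shaped partition problem, $n$ items carrying attribute vectors are distributed among $p$ parts, and the vector of part sizes must lie in a prescribed set. Hwang, Onn and Rothblum solved the problem for convex objectives when $p$ and the number of attributes are fixed [4]. For linear objectives they allowed both to vary, provided that the sizes are constrained by inequalities satisfying a strong form of total unimodularity [5]. Our aim is to determine how far that hypothesis can be relaxed. We begin with the notation.

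An ordered partition $\pi=(\pi_1,\dots,\pi_p)$ of $[n]=\{1,\dots,n\}$, with empty parts allowed, has *shape* $|\pi|=(|\pi_1|,\dots,|\pi_p|)$ and an $n\times p$ incidence matrix $I^\pi$. The set of all shapes is $\mathbb N^p_n$. An integer matrix $U$ and integer bounds define the shape set

$$\Lambda=\mathbb N^p_n\cap\{\lambda:\ l\le U\lambda\le u,\ \ l'\le\lambda\le u'\}.\tag{1}$$

Throughout, $\mathcal U$ is a fixed class of integer matrices with entries in $[-\Delta,\Delta]$. It is *hereditary*, that is, closed under deleting and permuting rows and columns. "Bounded" means bounded by a constant depending only on $\mathcal U$.

**Linear-shaped partition problem over $\mathcal U$.** The input consists of $A\in\mathbb Q^{d\times n}$, $C\in\mathbb Q^{d\times p}$ and a set (1) with $U\in\mathcal U$. Maximize $\langle C,AI^\pi\rangle$ subject to $|\pi|\in\Lambda$, or report that $\Lambda$ is empty.

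A family of nonempty sets is *laminar* if any two members are disjoint or nested. For $\sigma\in\{\pm1\}^p$, let $\sigma_S$ be the row vector equal to $\sigma$ on $S$ and to zero elsewhere. Call a rational matrix *quasi-laminar* if there are a sign vector $\sigma$, a laminar family $\mathcal L$, and disjoint pairs of maximal members of $\mathcal L$, called *couples*, such that each nonzero row is a multiple of

$$\sigma_S\ \ (S\in\mathcal L)\qquad\text{or}\qquad \sigma_S\pm\sigma_{S'}\ \ (\{S,S'\}\text{ a couple}).$$

The *defect* of $U$ is the least rank of $U-G$ with $G$ quasi-laminar. The *strict defect* is the least $k$ for which

$$U=G+MK+v\mathbf 1^{\mathrm T},\qquad K\text{ has }k\text{ rows},\qquad \begin{bmatrix}G\\K\end{bmatrix}\text{ is quasi-laminar},\tag{2}$$

for some matrices $G,M,K$ and vector $v$. The defect is at most the strict defect plus one.

Theorem 1 shows that these two parameters govern the problem over $\mathcal U$. If the strict defect is bounded, the problem is solvable in deterministic polynomial time. If the defect is unbounded, it is NP-hard. In the remaining case it is solvable in randomized polynomial time for unary integer $A,C$. For binary data it is then at least as hard as *weighted exact bipartite matching*: in a bipartite graph with red and blue edges and binary weights, find a heaviest perfect matching with a prescribed number of red edges. Here is a concrete consequence.

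**Corollary 1.** *Let $\Lambda$ be given by integer lower and upper bounds on the size of each part and on the total size of every $q$ consecutive parts.*

1. *For $p=2q$, the problem is solvable in polynomial time.*
2. *For $p=3q$, it is NP-hard, although the given inequalities, with $\lambda\ge0$ and $\mathbf 1^{\mathrm T}\lambda=n$, describe $\operatorname{conv}(\Lambda)$.*

It was asked in [5] whether the problem is tractable for convex shape sets presented by inequalities for $\operatorname{conv}(\Lambda)$, or by a separation oracle. By part 2, neither presentation suffices unless P = NP.

The matrices in the main theorem of [5] have strict defect zero when $n\ge2$ (Proposition 1). Integer points of integral base polyhedra form another tractable family of shape sets, by polymatroid intersection [12]. That condition restricts the right-hand sides in (1), which are arbitrary here, so it is not subsumed by our theorem. Overlapping quotas are known to cause hardness in related assignment models [11].

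Our algorithms end in calls to known matching algorithms. We use the generalized matching theorem of Edmonds and Johnson (see [12]), which Madarasi [8] applied to laminar quotas. We also use its extension to a few additional equations by Lassota and Ligthart [7], which builds on [1,9]. The contribution here is the classification, together with algorithms that find the required decompositions of $U$. Extracting homogeneous sequences by Ramsey's theorem is a standard device; see [2] for its use in describing graph classes up to bounded perturbations.

Two questions remain.

- Is the middle case tractable for binary data? Exact matching originates in [10], and a deterministic algorithm for the unweighted bipartite case is announced in [3]. We know of no polynomial algorithm for binary weights (cf. [7]).
- What is the classification when only the upper bounds $U\lambda\le u$ are allowed? Our algorithms still apply, but our reductions use the other bounds in (1).

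## 2. Optimization over quasi-laminar systems

We write $F_r$ for row $r$ of a matrix $F$, $F^e$ for column $e$, and $F_r(e)$ for their common entry. Write $x\sqsubseteq y$ if every $x_i$ lies between $0$ and $y_i$.

Given a matrix $G$, an integer vector $x$ is a *piece* of an integer vector $g$ if $x\sqsubseteq g$ and $Gx\sqsubseteq Gg$. A nonzero $g$ is *primitive* if its only pieces are $0$ and $g$. Primitive vectors correspond to the Graver basis of $[G\ {-I}]$. By induction on the norm, every integer vector is a sum of primitive pieces of itself. Condition (b) below is akin to the two-step decompositions in [6].

**Lemma 1.** *The following are equivalent for a rational matrix $G$.*

(a) *$G$ is quasi-laminar.*

(b) *Every primitive vector $g$ has $\|g\|_1\le2$.*

(c) *The following three conditions hold.*

- (Q1) *The nonzero entries of each row have equal absolute value.*
- (Q2) *Any two rows have disjoint or nested supports. If the supports are properly nested, the rows are proportional on the smaller one.*
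- (Q3) *Among any three rows with the same support, two are proportional.*

*These properties pass to submatrices. If they fail, they fail in a submatrix of size at most $3\times3$ with no zero or repeated rows or columns.*

**Proof.** (a)⇒(b). Negating columns, assume $\sigma=\mathbf 1$. Split $g$ into $\|g\|_1$ signed unit vectors. Visit the sets of $\mathcal L$ from small to large, and in each set pair off unpaired units of opposite signs while possible. Then, for each couple $\{S,S'\}$, pair unpaired units of $S$ with unpaired units of $S'$ while possible. This writes $g$ as a sum of pairs and single units.

After $S$ is visited, its unpaired units share a sign. Hence $\sigma_S$ does not take opposite signs on two summands. Neither does $\sigma_S\pm\sigma_{S'}$: the leftover units all lie in one of $S,S'$, and on a pair across the couple the value is zero or twice the contribution of either unit. So every summand is a piece of $g$, which proves (b).

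(b)⇒(c). A primitive vector of a submatrix, padded with zeros, is primitive for $G$. Thus (b) passes to submatrices. If (Q1) fails, the shortest nonzero integer kernel vector of some $1\times2$ submatrix is primitive and has norm at least 3. Otherwise scale the entries to $0,\pm1$. Up to signs and permutations of rows and columns, a failure of (Q2) gives one of the first two submatrices below, and a failure of (Q3) gives the third:

$$\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix},\qquad\begin{bmatrix}1&1&1\\1&-1&0\end{bmatrix},\qquad\begin{bmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{bmatrix}.$$

For (Q3), make the first row all ones on the common support. The other two rows then show at least three of the four sign patterns, and all triples of patterns are equivalent under row negations. The vectors $(1,-1,1)$, $(1,1,-2)$ and $(1,1,1)$ are primitive for the respective matrices. This also gives the small submatrices in the statement.

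(c)⇒(a). Scale the entries to $0,\pm1$, delete zero rows, and keep one row from each set of proportional rows. Suppose two remaining rows $y,y'$ have the same support. Replace them by $(y+y')/2$ and $(y-y')/2$, whose disjoint supports will form a couple. By (Q2) and (Q3), any other row meeting them is, up to sign, a restriction of one of these two.

Now, of any two rows with intersecting supports, one is a restriction of the other up to sign. Let $\mathcal L$ be the family of supports, and read $\sigma$ off the rows of maximal support. □

The last part of the proof computes a *reduced* representation in polynomial time: each uncoupled member of $\mathcal L$ supports a row, and each couple occurs in rows with both signs.

The hypothesis of [5] is total unimodularity of the matrix $n(U)$ whose columns are $(\mathbf e_i,U^j)$ for $i\in[n]$, $j\in[p]$. The problem is trivial for $n=1$.

**Proposition 1.** *If $n\ge2$ and $n(U)$ is totally unimodular, then $U$ is quasi-laminar.*

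**Proof.** Since $U$ is totally unimodular, Lemma 1(c) can fail only through a $2\times3$ submatrix with columns $x=(a,0)$, $y=(1,1)$, $z=(0,b)$, up to row signs, where $a,b=\pm1$. For any three such columns, $\det(U^j-U^k,U^h)$ is, up to sign, a minor of $n(U)$: use item 1 for $j,k$ and item 2 for $h$. The minors $\det(y-x,z)$ and $\det(y-z,x)$ force $a=b=1$. Then $\det(x-z,y)=2$, a contradiction. □

**Example 1.** The linear program of [5] is shown there to be inexact for the matrix $U$ with rows $(1,0,1,0)$, $(0,1,0,1)$, $(1,1,0,0)$, $(0,0,1,1)$. This matrix has strict defect zero. Indeed, $U-\frac12\mathbf 1\mathbf 1^{\mathrm T}$ is quasi-laminar, with $\sigma=(1,1,-1,-1)$ and the couple $\{1,4\},\{2,3\}$.

A *matching program* is an integer linear program with bounded variables and integer equations, in which every column of the equation matrix has $\ell_1$-norm at most 2. We use two known results.

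- **(M1)** Matching programs are solvable in polynomial time [12, Theorem 36.1].
- **(M2)** For fixed $k$, matching programs with $k$ further equations are solvable in randomized polynomial time when the objective and the coefficients are integers written in unary [7, Theorem 3].

**Lemma 2.** *Let $\Lambda$ have the form (1), with a quasi-laminar matrix and rational bounds. One can construct in polynomial time a matching program whose solutions project onto the pairs $(X,\lambda)=(I^\pi,|\pi|)$ with $|\pi|\in\Lambda$.*

**Proof.** Impose $0\le X\le1$, $X\mathbf 1=\mathbf 1$ and $X^{\mathrm T}\mathbf 1=\lambda$. For $S\in\mathcal L$ introduce $y_S=\sigma_S\lambda$. Its equation expresses it as the sum of the variables of the maximal members properly inside $S$ and of the terms $\sigma_j\lambda_j$ for the remaining $j\in S$. Each variable occurs at most twice, and $y_S$ occurs once if $S$ is maximal.

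All constraints are now bounds on variables, except that $y_S+y_{S'}$ and $y_S-y_{S'}$ must lie in integer intervals for each couple. We may take these intervals to be finite and nonempty. Write them as $J+\{0,2,\dots,2q\}$ and $J'+\{0,2,\dots,2q'\}$, where $J,J'$ are intervals of at most three integers. The condition becomes

$$(y_S,y_{S'})=i(1,1)+i'(1,-1)+z,\qquad 0\le i\le q,\quad 0\le i'\le q',\quad z\in Z,$$

where $Z=\{z\in\mathbb Z^2:z_1+z_2\in J,\ z_1-z_2\in J'\}$.

The set $Z$ lies within $\ell_1$-distance 1 of an integer point or of the centre of a lattice unit square. If it consists of all four corners of such a square, it is described by bounds on $z$. Otherwise it lies within distance 1 of an integer point $z^*$. In that case substitute $z=z^*+\sum_{w\in Z}t_w(w-z^*)$, with $\sum_wt_w=1$ and $t_w\in\{0,1\}$. In both cases every column has norm at most 2. □

As noted in [5], the objective equals $\langle A^{\mathrm T}C,X\rangle$, so it is linear in these variables.

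## 3. Classes of bounded defect

For matrices $D,E,B$ of equal size, let $H_N(D,E,B)$ be the $N\times N$ block matrix with $D$ on the diagonal, $E$ above it and $B$ below it. The triple is an *obstruction* in $\mathcal U$ if $D-E$ is not quasi-laminar and $H_N(D,E,B)\in\mathcal U$ for every $N$.

**Lemma 3.** *If $\mathcal U$ has an obstruction, then its defect is unbounded, and the problem over $\mathcal U$ is NP-hard even for $A=I$ and $0/1$ matrices $C$.*

**Proof.** *The defect.* Suppose that for every $N$ we have $H_N=G+L$, with $G$ quasi-laminar and $\operatorname{rank}L\le k$. By Ramsey's theorem, we can keep $k+3$ blocks on which the sign matrix of $G$ is some $H_{k+3}(D',E',B')$. Block row $i$ of $G$ is the corresponding block row of signs multiplied by a diagonal matrix $\alpha_i$.

The matrix with blocks $L_{ij}-L_{i,k+3}$, for $i,j\le k+1$, is block triangular and has rank at most $k$. So one of its diagonal blocks vanishes, which gives $D-E=\alpha_i(D'-E')$.

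Let $g$ be primitive for $D'-E'$. The quasi-laminar matrix $\left[\begin{smallmatrix}E'&E'\\D'&E'\end{smallmatrix}\right]$ maps $(g,-g)$ to $(0,(D'-E')g)$. Write $(g,-g)$ as a sum of pieces $(x,x')$ of norm at most 2. Each satisfies $E'(x+x')=0$, so $x$ is a piece of $g$ for $D'-E'$. Hence some $x$ equals $g$, and $\|g\|_1\le2$. Thus $D'-E'$ is quasi-laminar, and so is $D-E$, a contradiction.

*Hardness.* Take $g$ primitive for $D-E$ with $\|g\|_1\ge3$, and delete the columns of $D,E,B$ where $g$ vanishes. Write $g=g^+-g^-$ for its positive and negative parts, and $|g|=g^++g^-$. The vector $g$ has at least two coordinates. After possibly negating it, we can choose $c$ with $\sum_{j\ne c}g_j^+\ge2$.

Satisfiability is NP-complete when each variable occurs at most three times [13]. After eliminating pure literals, each literal occurs at most twice. Given such a formula with $N$ variables, number its literals $i=1,\dots,2N$. Put $H=H_{6N}(D,E,B)$, $n=2N\|g\|_1$ and

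$$\zeta_i=(i-1)B|g|+(2N-i+1)E|g|.$$

With superscripts denoting blocks, impose for each $i$

$$\lambda^{3i-2}=0,\qquad (H\lambda)^{3i-2}=\zeta_i,\qquad \lambda^{3i-1}-g^-\sqsubseteq g,$$
$$(H\lambda)^{3i-1}-\zeta_i-(D-E)g^-\sqsubseteq(D-E)g.$$

These constraints have the form (1). The first two give $(H\lambda)^{3i-1}-\zeta_i=(D-E)\lambda^{3i-1}$, so primitivity forces $\lambda^{3i-1}\in\{g^-,g^+\}$. Conversely, every such choice extends to an admissible shape by setting $\lambda^{3i}=|g|-\lambda^{3i-1}$.

Call block $3i-1$ the block of literal $i$, and call its part $c$ *private*. Create three types of items.

- For each variable, $|g_c|$ items are allowed only in the private parts of its two literals.
- For each clause, one item is allowed in the parts $j\ne c$ with $g_j>0$ in the blocks of its literals.
- The remaining items are allowed in every nonprivate part. Their number is nonnegative, since there are at most $4N$ clauses.

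Let $A=I$ and let $C$ indicate the allowed placements. Suppose a partition has value $n$. For each variable exactly one private part is occupied, so exactly one of its literals has shape $g^+$. Declare that literal true. The clause items show that the formula is satisfied.

Conversely, given a satisfying assignment, give shape $g^+$ to true literals and $g^-$ to false ones. The variable items fill the private parts. Each true literal has room for two clause items, and the remaining items fill the other places. The value is $n$. □

We now prove that the absence of obstructions bounds the defect. A sequence of tuples $R_i$ of rows and $K_i$ of columns of $U$ is *homogeneous* if $U[R_i,K_j]$ equals a fixed $D$, $E$ or $B$ according as $i=j$, $i<j$ or $i>j$. By Ramsey's theorem, every sufficiently long sequence of tuples of bounded length has a long homogeneous subsequence.

**Lemma 4.** *If $\mathcal U$ has no obstruction, then $D-E$ and $D-B$ are quasi-laminar for every sufficiently long homogeneous sequence in a matrix of $\mathcal U$.*

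**Proof.** Suppose $D-E$ is not quasi-laminar. Shorten the tuples so that $D-E$ is one of the small submatrices of Lemma 1, and drop the first and last terms. Since $D-E$ has no repeated rows or columns, no tuple repeats an index. Since it has no zero row or column, no index occupies the same position in two terms.

Each term therefore shares an index with at most 12 others. So at least a thirteenth of the terms are pairwise disjoint, and these form a submatrix $H_N(D,E,B)$. There are finitely many small triples and none is an obstruction, so $N$ is bounded. For $D-B$, reverse the sequence. □

Fix a partition of the columns into *cells*. A *model* of a set $R$ of rows of $U$ is a quasi-laminar matrix $F$, with rows indexed by $R$, such that on every cell each $F_r$ differs from $U_r$ by a constant and takes at most one nonzero value.

**Lemma 5.** *Suppose $\mathcal U$ has no obstruction. For $U\in\mathcal U$, one can find in polynomial time a partition into boundedly many cells for which every set of at most 12 rows has a model.*

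**Proof.** Start from any partition $\mathcal P_0$ with boundedly many cells. Call $R$ *adjustable* if $U[R]$ can be made quasi-laminar by subtracting from each row, on each current cell, a value that this row takes on the enclosing cell of $\mathcal P_0$. While some set $R_j$ of at most 12 rows is not adjustable, refine the cells so that its rows become constant on them.

We claim that the number of rounds is bounded. In round $j$, call two cells alike if they lie in the same cell of $\mathcal P_0$ and show the same set of columns in $U[R_j]$. Keep one cell of each type, and one copy of each of its distinct columns. This gives a tuple $K_j$ of bounded length. Repeating columns preserves quasi-laminarity, so $R_j$ is not adjustable even on $K_j$.

Many rounds would give a long homogeneous subsequence whose corresponding columns lie in the same cells of $\mathcal P_0$. Take $i<j<h$ in it. The rows of $E=U[R_i,K_j]$ are constant on the cells of round $j$. The equality $E=U[R_j,K_h]$ shows that these constants are permitted values. Lemma 4 then makes $R_j$ adjustable on $K_j$, a contradiction. Hence the number of cells stays bounded, and exhaustive search implements each round in polynomial time.

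Apply this procedure first to the trivial partition. By (Q1), each row now takes at most three values on a cell. If it takes three, every adjustment subtracts the middle one. On a fixed cell, the three-valued rows minus their middle values form a quasi-laminar matrix, because any three of them do.

Take a representation of this matrix and order each couple. Split the cell into at most four parts, according to the sign $\sigma_e$ and to membership in the second set of a couple. Now every row of $U$ takes at most two values on every cell. Apply the procedure again, with this partition as $\mathcal P_0$. The resulting adjustments are models. □

Models of different sets of rows need not agree. The next lemma obtains a single decomposition from their existence.

**Lemma 6.** *Suppose $\mathcal U$ has no obstruction. Every $U\in\mathcal U$ can be written in polynomial time as $G+L$, where $G$ is quasi-laminar and $L$ is an integer matrix with bounded entries and bounded rank.*

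**Proof.** *Step 1: normalization.* Use the cells of Lemma 5. Choose a column $c_Q$ in each cell $Q$, and set

$$V_r(e)=U_r(e)-U_r(c_Q)\qquad(e\in Q).$$

Then $U-V$ has bounded rank. In any model containing $r$ we have $V_r(e)=F_r(e)-F_r(c_Q)$. So the nonzero entries of $V_r$ and $F_r$ all have one absolute value, and $V_r$ takes at most one nonzero value on each cell. Set aside the zero rows of $V$ and all but one of each set of proportional rows. Scale the others, and their models, to entries $0,\pm1$. Say that $r$ *cuts* $Q$ if $V_r$ is nonzero somewhere on $Q$.

The supports in a model $F$ are laminar. Represent them by a rooted tree whose edges are the rows, placing the columns at vertices so that $\operatorname{supp}F_r$ is the set of columns below $r$. An edge *separates* two columns if it lies on the path between them. In every model containing $r$,

$$V_r(e)\ne0\iff r\text{ separates }e\text{ from }c_Q\qquad(e\in Q).\tag{3}$$

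*Step 2: light rows.* We build a bounded set $\Gamma$ of columns. For each pair of distinct cells $P,Q$ cut by a common row, fix such a row $\rho_{PQ}$. Put into $\Gamma$ a column of $P$ and a column of $Q$ at which this row of $V$ is nonzero.

Next, while the rows of $V$ vanishing on $\Gamma$ do not form a quasi-laminar matrix, choose among them a violating submatrix $V[R_j,K_j]$ of size at most $3\times3$, and add $K_j$ to $\Gamma$. Many rounds would give a long homogeneous subsequence in $U$ with corresponding columns in the same cells. As $V[R_j,K_i]=0$ for $i<j$, its matrix $D-B$ would equal $V[R_j,K_j]$ up to row scaling. This contradicts Lemma 4, so the number of rounds is bounded.

Call a row of $V$ *light* if it vanishes on the final $\Gamma$, and *heavy* otherwise. The light rows form a quasi-laminar matrix. Moreover, in a model containing $\rho_{PQ}$,

$$\text{a light row }h\text{ does not separate }c_P\text{ from }c_Q.\tag{4}$$

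Indeed, the side of $\rho_{PQ}$ away from $h$ contains a column of $(\Gamma\cap P)\cup\{c_P\}$ and a column of $(\Gamma\cap Q)\cup\{c_Q\}$. These two lie on the same side of $h$, and by (3) so do $c_P$ and $c_Q$.

*Step 3: groups of heavy rows.* Fix $w\in\Gamma$, lying in a cell $P$, and fix a cell $Q$. Consider the rows of $V$ that are nonzero at $w$ and cut $Q$. In a model of three of them, all lie on the path from $c_P$ to $w$. Two lie on the same side of the vertex of this path nearest to $c_Q$, so by (3) their supports within $Q$ are nested.

Thus at most two of these supports within $Q$ are inclusion-minimal. Choose a column from each. Doing so for all $w$ and $Q$ gives a bounded set $\Gamma'\supseteq\Gamma$ such that every heavy row cutting a cell $Q$ is nonzero somewhere on $\Gamma'\cap Q$.

Negate heavy rows as needed to make their first nonzero entry on $\Gamma'$ positive. Heavy rows that agree on $\Gamma'$ form a *group*. There are boundedly many groups. The rows of a group cut the same cells, with the same nonzero value on each. In any model they lie on a common path.

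For distinct rows $r,s$ of a group in a model, let $M(r,s)$ be the middle component of the tree after deleting both edges. If the group cuts $Q$, some column is separated from $c_Q$ by both edges, so $c_Q\notin M(r,s)$. Hence $V_r-V_s$ has entries $0,\pm1$, and

$$\operatorname{supp}(V_r-V_s)=\{e\text{ in }M(r,s):\text{ the group cuts the cell of }e\}.\tag{5}$$

In particular, $\ell_1$-distances between rows of a group add along their path in any model. Choose rows $b,b'$ of the group at maximum distance, and order the group by distance from $b$. In a model of $b,b',r,s$, the edges $b,b'$ are outermost. So the distance between $r$ and $s$ is the absolute difference of their distances from $b$. It follows that in every model the path order is the chosen order or its reverse.

Call the difference of two consecutive rows of a group an *increment*. Different increments of one group have disjoint middle components in any model containing their rows. By (5), their supports are disjoint.

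*Step 4: conflicts with light rows.* An increment $y$ *conflicts* with a light row $h$ if their supports meet but $V_h$ is not a restriction of $\pm y$. In that case there are columns $e\in Q$ and $f\in Q'$ in $\operatorname{supp}V_h$ with

$$y(e)\ne0,\qquad y(e)V_h(e)\ne y(f)V_h(f).\tag{6}$$

We claim that, for given $Q,Q'$, at most two increments of a group have such a conflict.

Suppose there are three. Let the group be nonzero at $w\in\Gamma\cap P$. Take a model containing the rows of the three increments, their three light rows, and $\rho_{PQ},\rho_{QQ'}$ where the respective cells differ. It has at most 11 rows. One of the three middle components, say $M=M(r,s)$, contains neither the root nor $c_{Q'}$. Name $r,s$ so that $r$ is above $M$ and $s$ is below it. Let $h,e,f$ belong to this conflict.

By (3) and (4), the columns $w,c_P,c_Q,c_{Q'}$ lie on one side of $h$. So do the edges $r,s$, since they are on the path from $c_P$ to $w$. The other side of $h$ contains $e$ and $f$. It lies within $M$, because $e\in M$, and hence it is the side below $h$. Therefore $V_h=F_h$ at $e$ and $f$.

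The support of $F_h$ is properly contained in that of $F_r$, since it misses the nonempty support of $F_s$. By (Q2), $F_h$ is a restriction of $\pm F_r$. Also, $f\in M$ and $c_{Q'}\notin M$, so the group cuts $Q'$.

Finally, $V_r-V_s=F_r$ at $e$. If $c_Q$ is not below $r$, then $V_r(e)=F_r(e)$ and $V_s(e)=0$. Otherwise $c_Q$ is below $s$, so $V_r(e)=0$, while $V_s(e)$ is the group's nonzero value on $Q$, namely $-F_r(c_Q)=-F_r(e)$. The same argument applies at $f$. This contradicts (6) and proves the claim.

*Step 5: conflicts between groups.* Two increments of different groups *conflict* if their supports meet. We claim that two groups cannot have three conflicts involving six distinct increments. Suppose they do, and take a model of the at most 12 rows involved.

Consider one conflict, between $V_r-V_s$ and $V_{r'}-V_{s'}$ at a column $e\in Q$. The path from $c_Q$ to $e$ contains one edge of each pair, say $r$ first and $r'$ later. Then $r'$ is an edge of $M(r,s)$. It separates $c_Q$ from some $w'\in\Gamma'\cap Q$, and both these columns are outside $M(r,s)$ by (5). So $r'$ lies on the path between $r$ and $s$.

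In two of the three conflicts the same group supplies $r,s$. Each group then has a row lying between two rows of the other. By (3), the two groups have the same support on $\Gamma'$.

In one of these two conflicts the root is outside $M(r,s)$, so $F_r,F_{r'},F_s$ have nested supports. These supports are not all equal, by (Q3) and the removal of proportional rows. Thus, for some $a\in\{r,s\}$ and $\varepsilon=\pm1$, (Q2) gives $F_{r'}=\varepsilon F_a$ on the smaller of their supports.

If both $r'$ and $a$ separate two columns, then one column is below both edges and the other is below neither. Hence $V_{r'}=\varepsilon V_a$ on $\Gamma'$. Our choice of signs gives $\varepsilon=1$, so the groups coincide, a contradiction.

*Step 6: the decomposition.* Mark all increments that conflict with a light row. For each pair of groups, also mark the increments in a maximal family of disjoint conflicts. By Steps 4 and 5, boundedly many increments are marked, and every conflict involves a marked one.

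Cut the ordered groups at the marked increments into *runs*. Set $G_h=V_h$ for light $h$. For heavy $r$ set $G_r=V_r-V_b$, where $b$ is the first row of its run.

Within a run, earlier rows of $G$ are restrictions of later ones. Rows from different runs have disjoint supports. A light row meeting a heavy row of $G$ is a restriction of it up to sign. Together with Step 2, this verifies (Q1)–(Q3).

The rank of $V-G$ is at most the number of runs. Undo the scaling, and restore the rows set aside as the corresponding multiples. Then $G$ is integral with entries in $[-2\Delta,2\Delta]$, and $L=(U-V)+(V-G)$ is as required. Models served only in the analysis, and every construction above takes polynomial time. □

## 4. Classes of bounded strict defect

A *counter* is a matrix $Y$ whose columns are arranged in a sequence of pairs. Pair $j$ has its own row, and a vector $g_j$ with entries $\pm1$ on the pair and zero elsewhere. There are at most three further rows, and two conditions hold.

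- (C1) For each $j$, subtracting a suitable further row from row $j$ gives a vector $Y'_j$ that is orthogonal to all $g_i$, nonzero on pair $j$, and zero on later pairs.
- (C2) Either all $\mathbf 1^{\mathrm T}g_j$ are 0 and all $Yg_j$ equal one nonzero vector, or all $\mathbf 1^{\mathrm T}g_j$ are 2 and $Yg_j$ takes exactly two values.

The *colour* of pair $j$ is $Yg_j$. The *size* of $Y$ is the least number of pairs of an occurring colour. By (C1), for any vector $x$, the first nonzero entry of $Y'x$ occurs at the first pair $j$ on which $x$ is not a multiple of $g_j$. In particular, the $g_j$ span $\ker Y'$.

**Lemma 7.** *If $\mathcal U$ contains arbitrarily large counters, then its strict defect is unbounded, and weighted exact bipartite matching reduces in polynomial time to the problem over $\mathcal U$.*

**Proof.** *The strict defect.* Suppose a counter $Y$ of size greater than $3\cdot5^k$ has a decomposition (2). Scale $K$ to entries $0,\pm1$. In each colour there are four pairs $i,i',j,j'$ with the same value of $Kg$.

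The vectors $g_i-g_{i'}$ and $g_j-g_{j'}$ are annihilated by $Y$, $K$ and $\mathbf 1^{\mathrm T}$, hence by $G$. By Lemma 1, each is a sum of pieces $z$ of norm at most 2 with $Gz=0$ and $Kz=0$. These pieces satisfy $Yz=(\mathbf 1^{\mathrm T}z)v$, so all the vectors $Y'z$ are proportional.

A nonzero $Y'z$ starts at position $i$ or $i'$ for a piece of the first vector, and at $j$ or $j'$ for a piece of the second. So for one vector, say the first, every piece has $Y'z=0$. These pieces must be $g_i$ and $-g_{i'}$. Thus $Yg_i=(\mathbf 1^{\mathrm T}g_i)v$ for a pair of each colour, contradicting (C2).

*The reduction.* Deleting pairs together with their rows leaves a counter, as long as each colour survives. Form the $i$th block from the $i$th pair of each colour and the rows of those pairs. By Ramsey's theorem, $\mathcal U$ contains arbitrarily large counters consisting of some $H_N(D,E,B)$ and at most three further rows, where the further rows and the signs of the $g_j$ repeat from block to block. There are finitely many such patterns, so one serves for every $N$. Hence counters in $\mathcal U$ can be constructed in time polynomial in their size.

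Let the graph have $N$ vertices on each side, and let $k\le N$ red edges be required. We impose $0\le\lambda\le\mathbf 1$ and $Y\lambda=Y\lambda^*$ for a suitable shape $\lambda^*$. This forces $\lambda-\lambda^*$ into the span of the $g_j$. Take $A=I$, and give every placement not mentioned below a prohibitive penalty in $C$.

In the first case of (C2), use one pair for each right vertex and one item for each left vertex. Call the part where $g_j=1$ red and the other blue. Let $\lambda^*$ occupy one part of each pair, $k$ of them red. The admissible shapes are exactly the shapes of this description. An edge permits its left end to enter the part of its colour at its right end, with profit equal to its weight.

In the second case, name the two colours red and blue, and use $N^2$ pairs of each. Give each edge its own pair of its colour. The items are the $2N$ vertices. Let $\lambda^*$ be a sum of $k$ red and $N-k$ blue distinct vectors $g_j$. By (C2) and $\mathbf 1^{\mathrm T}\lambda=2N$, the admissible shapes are exactly such sums. The two parts of an edge accept its respective ends, each with half its weight as profit.

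In either case, the admissible partitions without penalties correspond to the perfect matchings with $k$ red edges, and their values agree. □

**Lemma 8.** *Suppose $\mathcal U$ has no obstruction and, for some $N$, no counter of size at least $N$. For $U\in\mathcal U$, a decomposition (2) with bounded $k$ can be found in polynomial time.*

**Proof.** Write $U=G+L$ by Lemma 6. Having bounded rank and bounded integer entries, $L$ has boundedly many distinct rows and columns.

A *tie* $(s,g)$ consists of a row $s$ and a vector $g=\mathbf e_e\pm\mathbf e_f$, where $e,f$ are distinct columns in $\operatorname{supp}G_s$ and $G_sg=0$. Its *kind* is $(L_s,Lg,\mathbf 1^{\mathrm T}g)$. There are boundedly many kinds.

Choose ties greedily, calling a kind *saturated* once it has been chosen $N+3$ times. Among the ties of unsaturated kinds whose two columns avoid all previously chosen supports, choose one with $\operatorname{supp}G_s$ inclusion-minimal. The process ends after boundedly many rounds. It has three properties.

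(i) Every chosen row of $G$ is orthogonal to every chosen $g$. This follows from (Q2), as a later support properly contains or avoids an earlier one.

(ii) Any row $G_r$ is orthogonal to all chosen $g$ except at most one. Indeed, if $G_rg\ne0$ for a chosen $(s,g)$, then $\operatorname{supp}G_r\subseteq\operatorname{supp}G_s$, and all later ties avoid this set.

(iii) A tie $(s,g)$ has a saturated kind if every chosen support meeting its two columns properly contains $\operatorname{supp}G_s$. Otherwise it would have been preferred to the first such support or, if there is none, the process would have continued.

We claim that some vector $v$ satisfies $Lg=(\mathbf 1^{\mathrm T}g)v$ for all saturated kinds. If not, either one saturated kind has $\mathbf 1^{\mathrm T}g=0$ and $Lg\ne0$, or two have $\mathbf 1^{\mathrm T}g=2$ and different values of $Lg$. Let row $r$ witness this.

Take the chosen ties of these kinds, in the order chosen. Discard the first of each kind, any with $G_rg\ne0$, and any whose row is $r$. At least $N$ of each kind remain. Form the submatrix of $U$ on their rows and columns, adding $r$ and the rows of the first ties as further rows. On these rows $Ug=Lg$, which gives (C2). Rows of the same kind agree in $L$, so their differences in $U$ and $G$ agree, which with (i) gives (C1). This counter has size at least $N$, a contradiction.

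Put $L'=L-v\mathbf 1^{\mathrm T}$, so that $L'g=0$ for ties of saturated kinds. Take a reduced representation of $G$. Call a couple *idle* if it meets no chosen support. For $e,f$ in opposite members of an idle couple, both signs give ties, and (iii) applies to both. So $L'$ vanishes on idle couples.

Let $\mathcal R$ consist of the chosen supports that belong to $\mathcal L$, the members of nonidle couples, and the set of all columns outside couples, if nonempty. This family is bounded. Together with $\mathcal L$ and the singletons, it forms a laminar family $\mathcal L'$.

For $S\in\mathcal R$, let $S^\circ$ be $S$ minus the members of $\mathcal R$ properly inside it. The *children* of $S$ are the maximal members of $\mathcal L'$ properly inside it; a singleton counts as its own child. Give each column $e$ the *label* $\sigma_eL'^{\,e}$. There are boundedly many labels.

Suppose a child of $S$ contains two columns of $S^\circ$. This child supports a row of $G$, and every chosen support meeting the two columns contains $S$. By (iii), the two columns have the same label.

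For each $S\in\mathcal R$ and each label occurring in $S^\circ$, let $X$ be the union of the children containing a column of $S^\circ$ with that label. Let $K$ have the boundedly many rows $\sigma_X$ and $\sigma_S$, $S\in\mathcal R$. Adding the sets $X$ preserves laminarity and keeps coupled sets maximal. Thus $\left[\begin{smallmatrix}G\\K\end{smallmatrix}\right]$ is quasi-laminar.

Each $X\setminus S^\circ$ is a disjoint union of members of $\mathcal R$, so $\sigma_{X\cap S^\circ}$ is in the row space of $K$. The sets $X\cap S^\circ$ partition the columns outside idle couples, and the label is constant on each. Hence $L'=MK$ for some $M$. □

## 5. The trichotomy

Combining the lemmas gives the main result. In its algorithmic parts, no decomposition of $U$ has to be supplied.

**Theorem 1.** *Let $\mathcal U$ be a fixed hereditary class of integer matrices with bounded entries. Consider the linear-shaped partition problem over $\mathcal U$, with $d,p,n$ variable and arbitrary bounds in (1).*

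1. *If the strict defect is bounded on $\mathcal U$, the problem is solvable in deterministic polynomial time for all rational $A,C$.*
2. *If the defect is bounded and the strict defect is not, the problem is solvable in randomized polynomial time for integer $A,C$ written in unary. For binary data, weighted exact bipartite matching reduces to it in polynomial time.*
3. *If the defect is unbounded, the problem is NP-hard, even for $A=I$ and $0/1$ matrices $C$.*

**Proof.** By Lemmas 3 and 6, the defect is unbounded exactly when $\mathcal U$ has an obstruction. Part 3 follows from Lemma 3.

Assume now that there is no obstruction. By Lemmas 7 and 8, the strict defect is unbounded exactly when $\mathcal U$ contains arbitrarily large counters. Lemma 7 gives the reduction in part 2.

For part 1, compute (2) by Lemma 8. The entries of $K$ are $0,\pm1$, so $K\lambda$ has at most $(2n+1)^k$ values. Once its value $z$ is fixed, $U\lambda=G\lambda+Mz+nv$. All constraints, including $K\lambda=z$, are then bounds on $\lambda$ and on the rows of a quasi-laminar matrix. Solve each of these problems by Lemma 2 and (M1), and keep the best partition.

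For the algorithm in part 2, compute $U=G+L$ by Lemma 6. Let $L_0$ consist of boundedly many rows of $L$ spanning its row space. There are polynomially many values $z$ of $L_0\lambda$, and each determines $L\lambda$. For each $z$, apply Lemma 2 to the resulting bounds on $G\lambda$, append the equations $L_0\lambda=z$, and use (M2). Repetition makes the total error probability at most $1/3$. □

It remains to derive the corollary from Section 1.

**Proof of Corollary 1.** The rows of $U$ are the indicator vectors $T_t$ of $\{t+1,\dots,t+q\}$, for $0\le t\le p-q$.

For $p=2q$, let $\sigma$ be $-1$ on the first $q$ columns and $1$ on the others. The sets $S_t=\{1,\dots,t\}\cup\{q+1,\dots,q+t\}$ form a chain, and

$$T_t=\sigma_{S_t}-\tfrac12\sigma_{S_q}+\tfrac12\mathbf 1^{\mathrm T}.$$

These matrices and their submatrices have strict defect at most 1, so part 1 of Theorem 1 applies.

For $p=3q$, form block $i\in[q]$ from the rows $T_i,T_{q+i}$ and the columns $i,q+i,2q+i$. This gives $H_q(D,E,D)$ with

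$$D=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\qquad E=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.$$

The matrix $D-E$ violates (Q2). Lemma 3, with vacuous bounds on $T_0$, gives NP-hardness.

Finally, the rows $T_t$, the unit rows and $\mathbf 1^{\mathrm T}$ all have consecutive ones, so together they form a totally unimodular matrix. The polytope defined by the bounds, $\lambda\ge0$ and $\mathbf 1^{\mathrm T}\lambda=n$ is therefore integral, and equals $\operatorname{conv}(\Lambda)$. □
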